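# Capped Sampling for Minimum-Norm $k$-Clustering in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-norm $k$-clustering asks for $k$ centers that minimize a monotone symmetric norm of the points' distances to them. It includes $k$-median, $k$-means, $k$-center and ordered $k$-median. The known constant-factor algorithms for general norms hold the whole input and try polynomially many guesses of the optimal distances.

We give a one-pass constant-factor approximation in every metric space. It stores $O((k+\log\log n)\log(2n/k))$ points, opens at most $k$ centers, and can be told the norm after the stream ends. Its sampling rule resembles the self-calibrated sampling cap that Deshpande and Pratap introduced for $k$-means with outliers.

For $k=\Omega(\log\log n)$ we show that this memory is optimal when the norm is revealed last, and optimal up to an $O(\log\log n)$ factor when the norm is known beforehand. We also show that $n^{\Omega(1)}$ evaluations of the norm are unavoidable.

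## 1 Introduction

A clustering objective decides how to weigh a few badly served points against many moderately served ones. Minimum-norm clustering leaves this choice to the user. Let $X$ be a multiset of $n$ points in a metric space $(\mathcal M,d)$. For a set $C$ of centers, let $\Delta(C)\in\mathbb R^n$ list the distances $d(x,C)$, $x\in X$, in nonincreasing order. Let $f$ be a *monotone symmetric norm*, that is, a norm invariant under permutations and sign changes of the coordinates. The objective is
$$\mathrm{OPT}_f=\min_{C\subseteq\mathcal M,\ |C|\le k} f(\Delta(C)).\tag{1}$$
The norms $\ell_1,\ell_2,\ell_\infty$ give $k$-median, $k$-means and $k$-center. The norm $\mathrm{Top}_\ell$ adds the $\ell$ largest absolute values. Nonnegative combinations of such norms are called *ordered norms*.

Chakrabarty and Swamy [1] approximate (1) within a constant factor in polynomial time. Small-memory algorithms have long been known for the classical special cases. To our knowledge, none was known for general $f$.

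***Problem statement:*** *How much memory is needed to approximate (1) within a constant factor, in one pass over an arbitrarily ordered stream?*

**Capped sampling for $k$-means with outliers.** To tolerate $z$ outliers, Deshpande and Pratap [2] pick the next center with probability proportional to $\min\{d(x,S)^2,\theta^2\}$. Here $z\theta^2$ is the cost of the current centers $S$ after the $z$ farthest points are dropped. Up to a factor of two, one draw picks $x$ with probability
$$\frac1z\,\min\Big\{\frac{d(x,S)^2}{\theta^2},\,1\Big\}.\tag{2}$$
The cap limits the influence of any $z$ points. It is computed from the current solution, so no guess of the optimum is needed.

Problem (1) has no outliers. However, $\Delta_z(C)$ is the radius of $C$ after $z-1$ points are dropped, and its values at $z=1,2,4,\dots$ determine every monotone symmetric norm within a factor of two. We therefore run one sampler for each such $z$, and let each sampler find its own distance threshold, which we also call a cap.

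## 2 Our results

Write $L=\log_2(2n/k)$.

**Algorithm.** We store $O((k+\log L)L)$ points and spend expected amortized time $O(k+\log L)$ per arrival. For any fixed $\eta>0$, a final step takes time $n^\eta\,\mathrm{poly}(k,\log n)$ and $O(n^\eta)$ evaluations of $f$. It returns at most $k$ centers of cost $O(\mathrm{OPT}_f)$. One run is correct for all norms simultaneously (Theorem 1).

The running time appears to be new even offline. For $\log\log n\le k\le n^c$, with $c$ a small absolute constant, it is $O(nk)$ apart from the norm evaluations. Already $k$-median requires $\Omega(nk)$ time [3].

**Lower bounds.** If the norm is announced after the stream, any constant factor requires enough memory for $\Omega(kL)$ points. For one explicit norm that is known in advance, it requires enough for $\Omega(kL/\log L)$ points, once $k$ exceeds a constant multiple of $\log L$ (Theorem 5). Both bounds count bits, so they allow any encoding. Offline, $k$ weighted points are a constant-factor summary for any one norm, so the second bound is a cost of streaming itself.

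Finally, the $n^\eta$ norm evaluations cannot be reduced to $n^{o(1)}$ (Theorem 6). Table 1 compares these results with earlier work.

## 3 Related work

### 3.1 Offline algorithms for general norms

Chakrabarty and Swamy [1] guess the optimal distances at geometrically spaced ranks and round a linear program on the full input. Pulyassary and Swamy [4] obtain a constant factor with $O(k)$ centers by adaptive sampling, again with thresholds taken from a polynomial-size set of guesses.

Our final step follows the enumeration of [1], and uses the filtering and half-integral rounding of Charikar, Guha, Tardos and Shmoys [5]. We prove it in full because it must work with a different approximate summary at each rank. Our approximation constant is much larger than that of [1].

### 3.2 Small-memory algorithms for particular objectives

The doubling algorithm [6] approximates $k$-center with $O(k)$ points. For metric $k$-median and $k$-means, $O(k\log n)$ points suffice [7, 8], and Lang [9] treats sums of costs that obey a weak triangle inequality. Braverman, Jiang, Krauthgamer and Wu [10] build $(1+\epsilon)$-coresets for all ordered norms at once. Their size is $O(k^2\log^2n)$ for fixed $\epsilon$ and fixed Euclidean dimension.

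Cohen-Addad, Wang, Woodruff and Zhou [11] ask whether data summarization inherently needs more space in a stream. They show that it does not for Euclidean $k$-median and $k$-means. Theorem 5 shows that it does for (1).

| Result | Objective | Centers | Points stored |
|---|---|---|---|
| [1] | any norm | $k$ | all $n$ |
| [4] | any norm | $O(k)$ | all $n$ |
| [6] | $k$-center | $k$ | $O(k)$ |
| [7, 8] | $k$-median, $k$-means | $k$ | $O(k\log n)$ |
| Theorem 1 | all norms at once | $k$ | $O((k+\log L)L)$ |
| Theorem 5(a) | norm revealed last | $k$ | $\Omega(kL)$ |
| Theorem 5(b) | one known norm | $k$ | $\Omega(kL/\log L)$ |

*Table 1: Constant-factor approximation in general metrics. All norms are monotone and symmetric.*

### 3.3 Sampling algorithms with thresholds

Bhaskara, Vadgama and Xu [12] cap $D^2$ sampling using a guess of the optimum, and [2] replaces the guess by the current trimmed cost. Our samplers likewise set their thresholds without a guess.

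Each of our samplers is implemented by uniform subsampling, as in Charikar, O'Callaghan and Panigrahy [13], followed by a doubling procedure with counts, as in [6, 14]. The new ingredients are Lemma 3, which needs no factor of $\log n$ or $\log k$ in the sampling rate, the joint use of all the samplers, and the lower bounds.

## 4 Sampling algorithm for minimum-norm $k$-clustering and its analysis

The stream is fixed before the algorithm tosses its coins, and $n\ge k$ is known. Evaluating a distance between stored points takes unit time, and a word holds a count or a distance. We assume that minima over center sets are attained, as they are in finite and Euclidean spaces.

Let $Z$ be the set of powers of two in $[1,n]$. Put $\Delta_j(C)=0$ for $j>n$, and
$$R_z=\min_{|C|\le k}\Delta_z(C).$$
We write $B(a,r)$ for a closed ball and $U^{+r}=\bigcup_{u\in U}B(u,r)$. For a weighted set $\mu$, the weight lying in $U$ is $\mu(U)$. In particular, $X(U)$ counts the input points in $U$. Distances to the empty set are infinite.

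Given a failure probability $\delta$, let $m$ be the least power of two with $m\ge\max\{4,k,\ln(5L/\delta)\}$. Put $q_z=\min\{1,m/z\}$.

> **Algorithm 1: Capped sampler for rank $z$.**
>
> Start with $A=\emptyset$ and $\theta=0$. Sample each arriving point $x$ independently with probability $q_z$. For a sampled $x$:
>
> 1. If $d(x,A)\le\theta$, add one to the count of its nearest center. Otherwise insert $x$ into $A$ with count one.
> 2. If $|A|=8m$, recalibrate:
>    - Choose $4m$ points of $A$ by farthest-first traversal [15]. Let $\rho$ be the largest distance from a point of $A$ to the chosen set, and put $\theta=2\rho$.
>    - Replace $A$ by a maximal subset whose pairwise distances exceed $\theta$. Move each deleted count to a surviving center within distance $\theta$.
>
> Output the final cap $\theta_z$ and the weighted set $\mu_z$ that gives each center its count divided by $q_z$.

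We run the sampler for every $z\in Z$. All $z\le m$ share one copy, so there are at most $L$ copies. Each arrival draws one uniform number in $[0,1]$ and is fed to the copies whose rate is at least that number.

For $z>m$, a point becomes a center with probability $(m/z)\mathbf 1[d(x,A)>\theta]$. This is $m$ times the law (2), with the exponent $2$ replaced by $\infty$. The radius $\rho$ plays the role of the trimmed cost, since the traversal has room for $k$ centers and $3m$ sampled outliers.

**Overview of analysis techniques:** We first show that the cap serves two purposes. It certifies the lower bound $R_z\ge\theta_z/4$. It is also the resolution at which $\mu_z$ describes $X$, up to $O(z)$ points. The algorithm therefore knows how accurate each of its summaries is. This lets us write one linear program over all the summaries and transfer the rounded solution back to $X$, rank by rank.

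**Theorem 1.** *The samplers store at most $8mL$ points and $O(mL)$ words, and run in expected time $O(nm)$. Let $0<\eta\le1$. With probability at least $1-\delta$, the following holds for all monotone symmetric norms $f$ simultaneously. From the final state, a deterministic procedure finds $S\subseteq X$ with $|S|\le k$ and*
$$f(\Delta(S))\le 2^{O(1/\eta)}\,\mathrm{OPT}_f .$$
*It uses time $n^\eta\,\mathrm{poly}(m,\log n)$, working space $\mathrm{poly}(m,\log n)$, and $O(n^\eta)$ evaluations of $f$, each on a sorted vector with $O(\log n)$ distinct entries.*

We begin with the deterministic properties of one sampler.

**Lemma 2.** *At all times:*

*(a) Every sampled point is within $2\theta$ of the center that holds its count.*

*(b) If $\theta>0$, the sample contains $4m+1$ points at pairwise distances at least $\theta/2$.*

*(c) Every recalibration leaves at most $4m$ centers.*

*Proof.* Pairwise distances in $A$ always exceed $\theta$. Hence $\rho$ exceeds the old cap, and each recalibration at least doubles the cap. A count moves by at most the current cap on arrival and at each recalibration. Summing this geometric series gives (a).

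The $4m$ traversal points, together with the point farthest from them, give (b). The set $A$ is covered by $4m$ balls of radius $\rho$, and each ball contains at most one survivor. This gives (c). ∎

A recalibration takes time $O(m^2)$ and follows at least $4m$ insertions. An arrival is fed to at most two copies in expectation. This proves the time and memory bounds for the pass.

**Lemma 3.** *With probability at least $1-\delta$, every $z\in Z$ satisfies $\theta_z\le4R_z$ and, for all sets $U\subseteq\mathcal M$,*
$$X(U)\le2\mu_z(U^{+10\theta_z})+60(z-1),\qquad \mu_z(U)\le2X(U^{+10\theta_z})+60(z-1).\tag{3}$$

*Proof.* For a binomial variable $\xi$ with mean $a$, we have $\mathbb Ee^{\xi}\le e^{2a}$ and $\mathbb Ee^{-\xi}\le e^{-a/2}$. Therefore
$$\Pr(\xi\ge2a+\lambda)\le e^{-\lambda},\qquad \Pr(a\ge2\xi+\lambda)\le e^{-\lambda/2}.\tag{4}$$
Fix $z$, and let $Y$ be its sample.

*The cap is not too large.* Let $C$ attain $R_z$. Fewer than $z$ points are farther than $R_z$ from $C$. At most $3m$ of them are sampled, surely if $z\le m$, and except with probability $e^{-m}$ otherwise.

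If $\theta_z>0$, at least $m+1>k$ of the points in Lemma 2(b) then lie within $R_z$ of $C$. Two of them share a center, so $\theta_z/2\le2R_z$.

For $z\le m$ we have $Y=X$, and (3) follows from Lemma 2(a). From now on let $z>m$, so that $z\ge8$ and $q_z=m/z$.

*The cap is not too small.* Let $C'\subseteq X$ minimize $R'=\Delta_{18z+1}(C')$ subject to $|C'|\le8m$. This choice does not depend on $Y$. We claim that $R'\le4\theta_z$, except with probability $e^{-m}$.

Assume $R'>0$, and scan $X$ while growing a set $F$ from the empty set. Whenever $d(x,F)\ge R'$, reveal whether $x\in Y$, and if so add $x$ to $F$. Stop when $|F|=8m+1$.

If we never stop, then more than $18z$ points are at distance at least $R'$ from the final $F$, and all their coins were revealed. Thus the first $18z$ revealed coins had at most $8m$ successes. The mean number of successes in $18z$ tosses is $18m$, so by (4) this has probability at most $e^{-m}$.

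If we do stop, two points of $F$ have their counts on the same center. Lemma 2(a) then gives $R'\le4\theta_z$.

*The weights are accurate.* Let $O$ consist of the at most $18z$ points farther than $R'$ from $C'$. Partition the other points by their nearest center in $C'$. This gives at most $8m$ clusters of diameter at most $2R'\le8\theta_z$.

By (4), $|O\cap Y|/q_z\le37z$ except with probability $e^{-m}$. Also, except with probability $2^{8m}(e^{-14m}+e^{-7m})\le2e^{-m}$, every union $I$ of clusters satisfies
$$|I|\le2|I\cap Y|/q_z+14z,\qquad |I\cap Y|/q_z\le2|I|+14z.$$

Given $U$, let $I$ be the union of the clusters that meet $U$. The counts of $I\cap Y$ lie in $U^{+10\theta_z}$. Hence
$$X(U)\le18z+|I|\le2\mu_z(U^{+10\theta_z})+32z.$$
Next let $I$ be the union of the clusters that have a sampled point whose count lies in $U$. Then $I\subseteq U^{+10\theta_z}$, so
$$\mu_z(U)\le37z+|I\cap Y|/q_z\le2X(U^{+10\theta_z})+51z.$$
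Since $51z\le60(z-1)$, we obtain (3). The total failure probability is at most $5Le^{-m}\le\delta$. ∎

For the rest of the section, assume the conclusion of Lemma 3. A *profile* is a positive nonincreasing sequence $t=(t_z)_{z\in Z}$. It is *achievable* if some set $C$ of at most $k$ centers has $\Delta_z(C)\le t_z$ for all $z\in Z$.

**Lemma 4.** *Given a profile $t$, in time $\mathrm{poly}(m,\log n)$ we can either reject it or find at most $k$ stored points $S$ such that*
$$|\{x\in X:d(x,S)>6400\,t_z\}|\le1200(z-1)\qquad\text{for all }z\in Z.\tag{5}$$
*Achievable profiles are never rejected.*

*Proof.* Put $\tau_z=40t_z$ and $b_z=62(z-1)$. Reject if $10\theta_z>\tau_z$ for some $z$. An achievable profile passes this test because $\theta_z\le4R_z\le4t_z$. After the test, (3) holds with $\tau_z$ in place of $10\theta_z$.

*The linear program.* Let $P$ be the set of all stored centers. For $y\in\mathbb R_{\ge0}^P$, define
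$$\mathrm{gap}(a,r)=\max\{0,\,1-y(B(a,r))\}.$$
We require $y(P)\le k$ and, for every $z\in Z$,
$$\sum_{a\in P}\mu_z(a)\,\mathrm{gap}(a,4\tau_z)\le b_z,\tag{6}$$
$$y(B(v,r+4\tau_z))\ge1\quad\text{whenever } v\in P \text{ and } \mu_z(B(v,r))>b_z.\tag{7}$$
In (7) it suffices to take $r$ among the distances within $P$. With auxiliary variables for the gaps, this is a linear program of polynomial size. Reject if it is infeasible.

Suppose $C$ achieves $t$, and let $U=\{u:d(u,C)>2\tau_z\}$. Then $X(U^{+\tau_z})\le z-1$, so (3) gives $\mu_z(U)\le b_z$. Move each center of $C$ to its nearest point of $P$. Every point of $P\setminus U$ is within $4\tau_z$ of a moved center. The indicator vector of the moved centers therefore satisfies (6) and (7).

*Filtering.* Let $y$ be feasible, and let $h(a)$ be the least $r$ with $y(B(a,r))\ge1/2$. It is finite by (6) with $z=1$. Scan $P$ in nondecreasing order of $h$, adding $a$ to an initially empty set $V$ when $d(a,V)>4h(a)$. Then
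$$d(a,V)\le4h(a)\qquad\text{for all }a\in P.\tag{8}$$
If $|V|\le k$, put $S=V$.

Otherwise, let $\nu_v$ be the distance from $v\in V$ to its nearest neighbor in $V$, so that $\nu_v>4h(v)$. The balls $B(v,\nu_v/3)$ are disjoint. The numbers $g_v=\mathrm{gap}(v,\nu_v/3)$ therefore satisfy
$$0\le g_v\le\tfrac12,\qquad\sum_{v\in V}g_v\ge|V|-k.$$

*Marking.* The *class* of $v$ is the least $z\in Z$ with $24\tau_z\le\nu_v$. Mark all vertices that have no class. For $v$ of class $z$, put $w_v=\mu_z(B(v,\nu_v/6))$. Every $a$ in this ball has $B(a,4\tau_z)\subseteq B(v,\nu_v/3)$. Thus (6) and (7) give
$$\sum_{v\text{ of class }z}g_vw_v\le b_z,\qquad\text{and}\qquad w_v\le b_z\ \text{ whenever }g_v>0.$$

Let $\gamma$ be the sum of $2g_v$ over the class. Among its vertices with $g_v>0$, mark the $\lceil\gamma\rceil$ of least weight $w_v$. There are enough such vertices because $2g_v\le1$. For the same reason, the lightest $\lfloor\gamma\rfloor$ of them have total weight at most $\sum2g_vw_v\le2b_z$. So the marked vertices of class $z$ have total weight at most $3b_z$. In all, at least $2(|V|-k)$ vertices are marked.

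*Closing centers.* Join each vertex to its nearest neighbor, breaking ties by a fixed order on pairs. The resulting graph is a forest, so it has a proper two-coloring. One color contains at least half of the marked vertices. Delete the marked vertices of that color and call the remainder $S$. Then $|S|\le k$, and $d(v,S)\le\nu_v$ for every deleted $v$.

*The guarantee.* Fix $z$, and let $U=\{u:d(u,V)>17\tau_z\}$. By (8), every $a\in P\cap U^{+\tau_z}$ has $h(a)>4\tau_z$, and hence $\mathrm{gap}(a,4\tau_z)>1/2$. By (6), $\mu_z(U^{+\tau_z})\le2b_z$. By (3), $X(U)\le5b_z$.

Now let $x\notin U$ have $d(x,S)>160\tau_z$. It lies within $17\tau_z$ of some $v\in V$. This $v$ was deleted and has $\nu_v>143\tau_z$. Thus $x\in B(v,\nu_v/8)$, and $v$ has some class $z'\le z$.

Let $U_{z'}$ be the union of the balls $B(v,\nu_v/8)$ over the marked vertices of class $z'$. Since $\tau_{z'}\le\nu_v/24$, enlarging each ball by $\tau_{z'}$ keeps it inside $B(v,\nu_v/6)$. Applying (3) at rank $z'$ gives $X(U_{z'})\le7b_{z'}$.

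Finally, $\sum_{z'\le z}b_{z'}\le2b_z$. So at most $19b_z\le1200(z-1)$ points are farther than $160\tau_z=6400t_z$ from $S$. ∎

**Proof of Theorem 1.** We use the following fact about nonnegative vectors $u,w$ and a positive integer $c$:
$$u_j\le a\,w_{\lceil j/c\rceil}\ \text{ for all }j\quad\Longrightarrow\quad f(u)\le ac\,f(w).\tag{9}$$
To see this, split the coordinates of $u$ by their residue modulo $c$. Each part is dominated by a rearrangement of $aw$.

For a profile $t$, define $\bar t\in\mathbb R^n$ by $\bar t_i=t_z$ for $z\le i<2z$. Inequality (5) implies $\Delta_j(S)\le6400\,\bar t_{\lceil j/1200\rceil}$. Hence
$$f(\Delta(S))\le6400\cdot1200\,f(\bar t).\tag{10}$$

It remains to find a good profile. Choose $k$ centers of $\mu_1$ by farthest-first traversal, or all of them if there are fewer. Let $r$ be their covering radius on $\mu_1$, plus $2\theta_1$. The covering radius is at most $2R_1$, so Lemmas 2 and 3 give $R_1\le r\le10R_1$. If $r=0$, return these centers.

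Otherwise put $G=2^{\lceil3/\eta\rceil}$ and $J=\lceil\log_Gn\rceil$. Enumerate the profiles that are constant on each range $G^j\le z<G^{j+1}$ and take values in
$$\{(r/n)G^i:0\le i\le2J\}.$$
There are at most $2^{3J+1}=O(n^\eta)$ of them. Among those that Lemma 4 does not reject, choose one minimizing $f(\bar t)$ and return its set $S$.

Let $\Delta^*$ be an optimal distance vector, and let $e_1$ be a coordinate vector. Then
$$\Delta_1^*f(e_1)\le\mathrm{OPT}_f\le nR_1f(e_1),$$
so $\Delta_1^*\le nr$. On the $j$th range, let $t$ be the least grid value that is at least $\Delta^*_{G^j}$. This profile is achievable, and $\bar t_i\le G\Delta^*_{\lceil i/G\rceil}+r/n$. By (9) and $r\le10\Delta_1^*$,
$$f(\bar t)\le(G^2+10)\,\mathrm{OPT}_f.$$
Together with (10), this proves the approximation bound. The event of Lemma 3 does not involve $f$, so the bound holds for all norms at once. ∎

## 5 Lower bounds

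In this section the algorithm may be randomized, knows the metric space, and has unlimited computation time. It must return at most $k$ centers of cost at most $\alpha\,\mathrm{OPT}_f$ with probability at least $1/2$.

**Theorem 5.** *For each $\alpha\ge1$ there is $c>0$ with the following property. Let $n/k\ge1/c$, and let $\beta\ge2\log_2n+16$ be an integer. There are tree metrics whose points have $O(\beta)$-bit descriptions and in which a one-pass algorithm needs:*

*(a) at least $c\beta kL$ bits, if $k\ge2$ and $f=\mathrm{Top}_\ell$ with $\ell$ announced after the stream;*

*(b) at least $c\beta kL/\log L$ bits for one explicit norm known in advance, if $k\ge c^{-1}\log L$.*

**Theorem 6.** *For each $\alpha\ge1$ there is $c>0$ such that, for all large $n$ and some $k=\Theta_\alpha(\log n)$, an algorithm that accesses $f$ only by evaluating it needs $n^c$ evaluations. This holds even with unlimited memory.*

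### 5.1 A family of stars

We use stars with geometric lengths and multiplicities, a standard device in simultaneous approximation. Fix integers $\Lambda\ge2$, $D$ and $s$ with $2s\Lambda^{2D}\le n$.

The star has a hub and a leaf $(i,u,w)$ for every *type* $i\in[D]$, *slot* $u\in[s]$ and *name* $w\in\{0,1\}^\beta$. Leaves of type $i$ are at distance $\Lambda^{-i}$ from the hub.

To *send type $i$*, choose an independent uniform name for each of its slots, and send $\Lambda^{2i}$ copies of each of these $s$ leaves. Each type is sent at most once. The stream begins with enough copies of the hub to make its length $n$. Define
$$a_i(v)=\frac{\mathrm{Top}_{s\Lambda^{2i}}(v)}{s\Lambda^i}.$$

**Lemma 7.** *If $C$ omits $u$ of the sent leaves of type $i$, then $a_i(\Delta(C))\ge u/s$. If $C$ contains the hub, and $F$ is the set of types with a sent leaf outside $C$, then*
$$a_i(\Delta(C))\le\mathbf 1[i\in F]+\frac2{\Lambda-1}.$$

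*Proof.* The omitted leaves supply $u\Lambda^{2i}$ distances of at least $\Lambda^{-i}$. This proves the first claim.

For the second, a type $j\le i$ contributes at most $s\Lambda^j$ to the numerator of $a_i$. A type $j>i$ contributes at most $s\Lambda^{2i-j}$. Hence $a_i\le\sum_{j\in F}\Lambda^{-|i-j|}$. ∎

The next lemma is the usual entropy argument for the indexing problem.

**Lemma 8.** *Let $W_1,\dots,W_N$ be blocks of $g$ leaves each, in distinct fixed (type, slot) positions and with independent uniform names. Let $\Sigma$ be an $M$-bit function of the names, and let $J\in[N]$ be uniform and independent. Suppose that from $\Sigma$, $J$ and independent randomness one can list at most $k$ points that include at least half of $W_J$, with probability at least $p$. Then $M\ge N(pg\beta/4-1)$.*

*Proof.* By independence of the blocks, $H(W_J\mid\Sigma,J)\ge g\beta-M/N$.

Given $J$ and the list, describe $W_J$ as follows. One bit records whether the list succeeds. On success, specify $\lceil g/2\rceil$ recovered positions using $g$ bits, give their indices in the list, and write out the other names. Compared with writing all the names, this saves at least
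$$\tfrac g2(\beta-\log_2k)-g\ge g\beta/4$$
bits. Hence $H(W_J\mid\Sigma,J)\le1+g\beta-pg\beta/4$. ∎

### 5.2 Memory

**Proof of Theorem 5(a).** Take $\Lambda=\lceil4\alpha\rceil+2$ and $s=\lfloor k/2\rfloor$. Let $D=\Theta_\alpha(L)$ be the largest integer with $\Lambda^{2D}\le n/k$. Send all types, and then announce $\ell=s\Lambda^{2J}$ for a uniform $J\in[D]$.

Opening the hub and the sent leaves of type $J$ gives $a_J<1/(2\alpha)$. By Lemma 7, an $\alpha$-approximation contains at least half of those leaves. Fix the algorithm's coins by averaging. Lemma 8, applied to its final memory state, gives $M\ge D(s\beta/8-1)=\Omega_\alpha(\beta kL)$. ∎

For part (b), the stream itself must reveal which leaves matter. We send the types in rounds, each containing one important block among many decoys. The identity of that block is disclosed only by the types that arrive in later rounds.

**Proof of Theorem 5(b).** Set
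$$T=\lceil6\alpha\rceil+1,\quad \Lambda=2T+1,\quad Q=6T,\quad K=T^2\lceil\log_2N\rceil,\quad D=TNKQ,$$
where $N\ge2$ is as large as possible subject to $\Lambda^{2D}\le n/k$. Then $N=\Theta_\alpha(L/\log L)$. Put $s=\lfloor(k-1)/(TK)\rfloor$, which is positive by the assumption on $k$.

*A code.* The fraction of words in $[Q]^K$ that agree with a given word in at least $K/T$ positions is at most
$$\binom K{K/T}Q^{-K/T}\le(eT/Q)^{K/T}\le N^{-T}.$$
Greedy selection therefore gives $N^T$ words, any two of which agree in fewer than $K/T$ positions. For each $j\le T$, assign distinct words $\mathrm{code}(\pi)$ to the histories $\pi\in[N]^{j-1}$.

Identify the types with $[T]\times[N]\times[K]\times[Q]$. For $\pi\in[N]^{j-1}$ and $h\in[N]$, define the block
$$H(\pi,h)=\{(j,h,i,\mathrm{code}(\pi)_i):i\in[K]\}.$$
For a fixed $\pi$, these $N$ blocks are disjoint. If $\pi'\ne\pi$ has the same length, each block $H(\pi',h')$ meets $\bigcup_hH(\pi,h)$ in fewer than $K/T$ types.

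*The norm.* Let
$$f(v)=\max_{\sigma\in[N]^T}\ \frac1K\sum_{j=1}^T\ \sum_{i\in H(\sigma_{<j},\sigma_j)}a_i(v).$$
This is a maximum of ordered norms, so it is a monotone symmetric norm. It depends only on $n$, $k$ and $\alpha$.

*The stream.* Draw $\sigma\in[N]^T$ uniformly. In round $j$, send all types in $\bigcup_hH(\sigma_{<j},h)$. Call $H(\sigma_{<j},\sigma_j)$ the *secret block* of that round. It has $g=Ks$ sent leaves.

*The optimum is at most 3.* Open the hub and the sent leaves of all secret blocks. This uses $1+TKs\le k$ centers. Consider any $\sigma'$ in the maximum defining $f$, and apply Lemma 7.

- The terms $2/(\Lambda-1)$ contribute $1$ in total.
- The indicator terms vanish before the first round in which $\sigma'$ differs from $\sigma$.
- They contribute at most $1$ in that round.
- They contribute at most $1/T$ in each later round, because the histories differ.

Hence $\mathrm{OPT}_f\le3$.

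*A good solution recovers a secret block.* By Lemma 7, a solution that omits $u$ secret leaves costs at least $u/g$. An $\alpha$-approximation therefore omits at most $3\alpha g<Tg/2$ of them, and so contains at least half of some secret block. For some fixed round $j$, this happens with probability at least $1/(2T)$.

By averaging, fix the algorithm's coins, the history $\sigma_{<j}$ and the earlier names so that this probability bound is preserved. The memory after round $j$ is now a function of the names in its $N$ blocks. The index $\sigma_j$ is uniform and independent of these names. The rest of the stream can be generated from $\sigma_j$ and fresh randomness. Lemma 8 gives
$$M\ge N\Big(\frac{g\beta}{8T}-1\Big)\ge\frac{Ng\beta}{16T}.$$
Since $g\ge(k-1)/(2T)$, this is $\Omega_\alpha(\beta kL/\log L)$. ∎

### 5.3 Norm evaluations

We apply the hidden-set construction of Svitkina and Fleischer [16] to the same stars.

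**Proof of Theorem 6.** Put $E=\lceil6\alpha\rceil$, $\Lambda=2E+1$ and $s=1$. Let $D$ be the largest multiple of $E$ with $2\Lambda^{2D}\le n$. Put $p=D/E$ and $k=D-p+1$, and send every type.

For a uniformly random $p$-element set $H\subseteq[D]$, define
$$f_0(v)=\max_{|F|\le p}\sum_{i\in F}a_i(v),\qquad f_H(v)=\max_{\substack{|F|\le p\\|F\cap H|\le2p/E}}\sum_{i\in F}a_i(v).$$
Opening the hub and the sent leaves of all types outside $H$ gives $\mathrm{OPT}_{f_H}\le3p/E\le p/(2\alpha)$.

For a fixed $F$ with $|F|\le p$, Hoeffding's inequality for sampling without replacement gives
$$\Pr(|F\cap H|>2p/E)\le e^{-2p/E^2}=n^{-\Omega_\alpha(1)}.$$

Fix the coins of an algorithm that makes at most $q$ evaluations, and run it on $f_0$. Record a maximizing set $F$ for each evaluation. Its output omits the sent leaves of at least $p-1$ types, so also record a set of $p-1$ such types.

Except with probability $(q+1)n^{-\Omega_\alpha(1)}$, all the recorded sets are admissible for $f_H$. In that case the run on $f_H$ is identical, and its output costs at least $p-1>\alpha\,\mathrm{OPT}_{f_H}$. Success with probability $1/2$ thus requires $q=n^{\Omega_\alpha(1)}$. ∎

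## 6 Concluding remarks and open questions

A sampling cap that is computed from the current solution can be maintained for all ranks at once in a stream. The resulting summaries suffice for every monotone symmetric norm. For $k=\Omega(\log\log n)$, the memory needed for a constant factor is $\Theta(k\log(2n/k))$ points when the norm is revealed last. In the worst case over norms, knowing the norm beforehand saves at most an $O(\log\log n)$ factor.

We do not know whether that saving is possible, or whether the additive $\log\log n$ in our upper bound is needed for smaller $k$. Our approximation constant is very large, and we have not tried to optimize it. Finally, the hard norm in Theorem 5(b) is a maximum of polylogarithmically many ordered norms. It would be interesting to determine the memory needed for a single, arbitrary ordered norm.
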